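# A QUASI-POLYNOMIAL METHOD FOR LOCAL MINIMA OF RANDOMLY PERTURBED EDGE-CONCAVE QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized method which, with high probability, finds an exact local minimum of a quadratic program in quasi-polynomial time once its linear costs carry random noise of inverse polynomial size. The objective must be concave along the edges of the feasible polytope and have polynomially bounded variation. The polytope must have polynomially bounded diameter and be either nondegenerate with an inverse polynomial margin, or integral with polynomially many listable edges at each vertex. The Hessian and the constraints are not perturbed. The same bound holds for finding a vertex with no better neighbor under an arbitrary objective of polynomially bounded variation.

## 1. Introduction.

Keller's algorithm [12] finds a local minimum of a nondegenerate quadratic program over a polytope in finitely many pivots. Chang and Cottle [7] showed that least-index rules keep it finite under degeneracy, although it then promises only a Kuhn-Tucker point. No efficient general remedy is likely, since finding a local minimum is NP-hard [1]. A random perturbation of the linear costs removes the vanishing multipliers which obstruct the test for a local minimum. We ask whether it also makes a local minimum easy to find.

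We study the case in which the objective is concave along every edge of the feasible polytope. Started at a vertex of a nondegenerate polytope, Keller's algorithm then makes only exchange pivots, the type that Chang and Cottle found responsible for circling. The class contains concave programs, disjoint bilinear programs, and box-constrained programs whose Hessian has a nonpositive diagonal. On the cube, finding a vertex with no better neighbor already includes the PLS-complete local maximum cut problem [18].

Our main result, Theorem 1, uses no algebraic property of the objective. Let $f$ be any function on $\{0,1\}^n$ with variation at most $R$, and add a linear term whose coefficients are independent and uniform on $[0,\sigma)$. With probability 0.99, our method finds a point with no better neighbor in

$$(1+R/\sigma)\,n^{O(\log n/\log\log n)}$$

operations. Without the noise, $2^{n/2-o(n)}$ evaluations are necessary [2]. With exponent $O(\log n)$, the result extends to the feasible sets described in Section 2.1, provided their parameter $K$ is polynomial in $n$. Theorem 2 converts it into an exact local minimum of the continuous quadratic program.

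This is a smoothed analysis in the sense of Spielman and Teng [19]. The closest earlier results concern local maximum cuts and their relatives. Etscheid and Röglin [10] proved a quasi-polynomial bound, Chen et al. [8] lowered its exponent to $O(\sqrt{\log n})$, and Angel et al. [3] proved a polynomial bound for complete graphs. Extensions appear in [6] and [11]. These results cover every improving sequence and arbitrary bounded noise densities, which ours does not. However, they perturb the interaction coefficients and depend on the form of the objective or the neighborhood. Indeed, when three vertices may change sides at once, ordinary local search can take $2^{\Omega(\sqrt n)}$ steps despite the noise [16]. Kelner and Nikolova [13] treat smoothed quasi-concave minimization of low rank, and Bach et al. [4] analyze the simplex method with the constraint matrix left unperturbed. We know of no published quasi-polynomial bound for our class of quadratic programs when only the linear term is random.

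Several ingredients are borrowed. Counting linearly independent moves of small gain is the technique of [10] and [3]. Costs are processed digit by digit in [5] and [17]. Enlarging a subproblem by a violated condition is familiar from [9], and hiding one sample among independent copies is a standard exchangeability device. We combine these in a recursion that chooses each subproblem without seeing the digits of the noise on which that subproblem will be solved.

## 2. Local minimization with perturbed costs

### 2.1 Statement of the problem.

We begin with a discrete problem and return to quadratic programs in Section 2.5. Let $X\subset\mathbb R^n$ be finite and nonempty. Each $x\in X$ has an ordered list $N(x)\subseteq X$ of *neighbors*. Let $K\ge 2$ be an integer such that

$$n\le K,\qquad |N(x)|\le K,\qquad \|x-x'\|_1\le K\quad (x,x'\in X). \tag{1}$$

We assume one of the following.

**(I)** $X\subset\mathbb Z^n$. The neighbor lists are arbitrary.

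**(II)** $X$ is the vertex set of a polytope $\{x\ge0: Ax=b\}$, where $A$ has full row rank, and $N(x)$ lists the adjacent vertices. In every feasible basis, every basic variable is at least $1/K$.

Condition (II) is a quantitative form of nondegeneracy. A similar parameter appears in [14].

For a function $F:X\to\mathbb R$ and a vector $u$, write

$$F_u(x)=F(x)+u^Tx .$$

We are given a point $x_0\in X$, a means of evaluating a function $f:X\to\mathbb R$, numbers $R\ge f(x_0)-\min_X f$ and $\sigma>0$, and a vector $\xi$. This vector is drawn uniformly from $[0,\sigma)^n$ after the other data have been fixed. The problem is to find $y\in X$ such that

$$f_\xi(y)\le f_\xi(y')\quad\text{for all } y'\in N(y). \tag{2}$$

We work in exact real arithmetic. An *operation* is an evaluation of $f$, a listing of neighbors, a uniform random draw, an arithmetic operation, a comparison, or the taking of an integer part.

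### 2.2 Flats.

In case (I), a *flat* is any affine subspace. In case (II), it is the affine hull of a nonempty face. In both cases $\operatorname{aff}X$ and the single points of $X$ are flats. In case (II), let $J(V)$ be the set of coordinates that vanish throughout the flat $V$.

**Lemma 1.** Let $V$ be a flat of dimension $k$.

(a) $|X\cap V|\le K^{2k}$. If $X\subseteq\{0,1\}^n$, then $|X\cap V|\le 2^k$.

(b) If $y\in X\cap V$ and $y'\in N(y)\setminus V$, then $V'=\operatorname{aff}(V\cup\{y'\})$ is a flat of dimension $k+1$. In case (II), the variable $s$ that enters the basis in passing from $y$ to $y'$ satisfies

$$s\in J(V),\qquad J(V')=J(V)\setminus\{s\},\qquad y'_s\ge 1/K .$$

*Proof.* Some $k$ coordinates determine a point of $V$. In case (I), each takes at most $K+1\le K^2$ values on $X$. If $X\subseteq\{0,1\}^n$, each takes at most two. Part (b) is immediate in case (I).

In case (II), take any vertex $y\in V$. By nondegeneracy, the variables in $J(V)$ are nonbasic at $y$, and all sufficiently small increases of nonbasic variables are feasible. Hence

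$$V=\{x:Ax=b,\ x_i=0\text{ for } i\in J(V)\},$$

and exactly $k$ nonbasic variables lie outside $J(V)$. These determine $y$, so $|X\cap V|\le n^k$. An edge at $y$ leaves $V$ precisely when its entering variable $s$ belongs to $J(V)$. Deleting the equation $x_s=0$ then gives $V'$. Finally, $s$ is basic at $y'$. □

Put $\theta=2$ in general, and $\theta=4\log_2K$ when $X\subseteq\{0,1\}^n$. By Lemma 1, every flat of dimension $k$ satisfies

$$|X\cap V|\le K^{4k/\theta}. \tag{3}$$

### 2.3 The algorithm.

Fix a failure probability $p\in(0,1)$. Let $L$ be the least integer with $\theta^L>n$, and put

$$h=\lceil 3L/p\rceil,\qquad T=Kh,\qquad B=4K^8h^2. \tag{4}$$

The recursive procedure $\mathrm{SEARCH}(F,u,V,x_0,\Delta)$ receives a function $F$, a vector $u\in[0,1)^n$, a flat $V$, a point $x_0\in X\cap V$, and an integer $\Delta\ge1$. An *improving neighbor of $y$ for $F_u$ in $V$* is a point $y'\in N(y)\cap V$ with $F_u(y')<F_u(y)$.

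**Definition.** An output $y$ is *good* if $F(y)\le F(x_0)-\Delta$, or if $y$ has no improving neighbor for $F_u$ in $V$.

The procedure keeps a point $x$, called the *base point*, and runs as follows.

**Step 1.** If $V=\{x_0\}$, return $x_0$. Otherwise put

$$k=\dim V,\qquad r=\lceil k/\theta\rceil,\qquad M=Bh(K+\Delta).$$

Separate the leading digits of $u$ from the rest by setting

$$a=\lfloor Bu\rfloor,\qquad v=Bu-a,\qquad G(y)=BF(y)+a^Ty .$$

Thus

$$G_v=BF_u. \tag{5}$$

Draw $m\in\{1,\dots,M\}$ and $t\in\{1,\dots,T\}$ uniformly and independently. Set $x=x_0$.

**Step 2.** Carry out $m-1$ major cycles, as described below.

**Step 3.** If $F(x)\le F(x_0)-\Delta$, return $x$. Otherwise begin one more major cycle, but use $w=v$ in its $t$-th trial. Return the point $y$ computed in that trial. If the cycle ends before that trial, return the current base point.

A *major cycle* begins with $W=\{x\}$ and consists of at most $T$ *trials*. In a trial, draw $w$ uniformly from $[0,1)^n$ and compute

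$$y=\mathrm{SEARCH}(G,w,W,x,1).$$

If $y$ has improving neighbors for $G_w$ in $V$, let $y'$ be the one of least index in $N(y)$. Then apply the first of these cases that holds.

a. *Advance.* Either $G(y)\le G(x)-1$, or $y'$ exists and $G(y')\le G(x)-1$. Make the first such point the base point and end the cycle.

b. *Quiet trial.* There is no $y'$. Change nothing.

c. *Miss.* We have $y'\in W$. Change nothing.

d. *Enlargement.* We have $y'\notin W$. Replace $W$ by $\operatorname{aff}(W\cup\{y'\})$. If this is the $r$-th enlargement of the cycle, end the cycle and say that it *overflows*.

Three features of the procedure will be used.

1. In every inner call, $W$ is a flat contained in $V$, and $\dim W\le r-1<k/\theta$.
2. A miss occurs only if the output of the inner call is not good.
3. The trailing digits $v$ are not used before the last trial. All earlier trials use independent substitutes for them.

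The vector $w$ of a trial, together with the random numbers supplied to its inner call, will be called the *seed* of the trial. We regard all seeds as drawn independently in advance.

### 2.4 Analysis of the algorithm.

The first lemma involves no probability.

**Lemma 2.**

(a) After $j$ advances, the base point satisfies $F(x)\le F(x_0)+K-j/B$.

(b) The output $y$ always lies in $X\cap V$ and satisfies $F(y)\le F(x_0)+2K$.

(c) When the other arguments and the random draws are fixed, the output depends on $F$ only through the differences of its values on $X\cap V$.

*Proof.* Since $0\le a_i<B$, condition (1) gives

$$F(y)-F(x_0)\le K+\frac{G(y)-G(x_0)}{B}\qquad(y\in X). \tag{6}$$

Each advance lowers $G(x)$ by at least 1, which proves (a).

We prove (b) and (c) by induction on $\dim V$. Both are trivial in dimension 0. In higher dimension, all base points and all outputs of inner calls lie in $X\cap V$. The output $y$ is one of these points, so by induction $G(y)\le G(x)+2K\le G(x_0)+2K$. As $B\ge2$, inequality (6) gives (b).

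Every test of values in the procedure involves only differences of $F$ or $G$ on $X\cap V$. The differences of $F$, together with $u$, determine those of $G$. Since $W\subseteq V$, they also determine the outputs of the inner calls, by induction. This proves (c). □

Next we show that overflows are rare. The base point depends on $a$ in a complicated way, so we treat all possible base points at once.

**Lemma 3.** Fix $F$, a flat $V$ of positive dimension, and the $T$ seeds of a major cycle. Let $a$ be uniform on $\{0,\dots,B-1\}^n$. The probability that there is a base point $x\in X\cap V$ from which the cycle overflows is at most $1/h$.

*Proof.* Fix $x$, and suppose that the cycle overflows. Let the enlargements occur in trials $t_1<\dots<t_r$, with points $y_j,y_j'$, and put $d_j=y_j'-y_j$. The successive flats are

$$W_j=x+\operatorname{span}(d_1,\dots,d_j),\qquad j=0,\dots,r,$$

and $d_1,\dots,d_r$ are linearly independent.

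Since $y_j'$ improves on $y_j$ for some $G_w$, we have $G(y_j')-G(y_j)<K$. Since the trial is not an advance, $G(y_j')>G(x)-1$. Lemma 2(b), applied to the inner call, gives $G(y_j)\le G(x)+2K$. Therefore

$$-2K-1<B\bigl(F(y_j')-F(y_j)\bigr)+a^Td_j<K. \tag{7}$$

Thus $a^Td_j$ lies in an open interval of length $3K+1$ which is determined by $y_j$ and $y_j'$. We now count the vectors $a$ that cause an overflow from $x$.

*Case (I).* For each $j$, record the trial number $t_j$, the index of $y_j'$ in $N(y_j)$, and the position of the integer $a^Td_j$ among the integers of its interval. There are at most $(T\cdot K\cdot 4K)^r$ records.

A record determines all the $d_j$ and all the numbers $a^Td_j$. To see this, suppose they are known for indices less than $j$. Then $W_{j-1}$ is known, and so are the differences of $G$ on $X\cap W_{j-1}$. By Lemma 2(c), these and the seed of trial $t_j$ determine $y_j$. The record now gives $y_j'$, hence $d_j$ and its interval, and hence $a^Td_j$.

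All vectors $a$ with a given record therefore satisfy the same $r$ independent linear equations. Some $n-r$ coordinates determine a solution, so there are at most $B^{n-r}$ such vectors.

*Case (II).* Let $s_j$ be the variable entering in the passage from $y_j$ to $y_j'$. By Lemma 1(b), the indices $s_1,\dots,s_r$ are distinct, and the coordinates $s_j,\dots,s_r$ vanish on $W_{j-1}$. Fix the $t_j$, the $s_j$, and the coordinates of $a$ other than $s_1,\dots,s_r$. This can be done in at most $(TK)^rB^{n-r}$ ways.

Suppose that $a_{s_1},\dots,a_{s_{j-1}}$ and $W_{j-1}$ are also known. Then $G$ is known on $X\cap W_{j-1}$, so Lemma 2(c) determines $y_j$. The entering variable $s_j$ determines $y_j'$ and $W_j$. The vector $d_j$ vanishes in coordinates $s_{j+1},\dots,s_r$ and is at least $1/K$ in coordinate $s_j$. Hence (7) confines $a_{s_j}$ to a known open interval of length at most $K(3K+1)$. This leaves at most $4K^2$ choices for $a_{s_j}$.

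In either case, the probability of an overflow from the fixed point $x$ is at most $(4K^3T/B)^r$. By (3), there are at most $K^{4r}$ choices of $x$. By (4), the total probability is at most

$$(4K^7T/B)^r=h^{-r}\le 1/h. \qquad\square$$

**Lemma 4.** Fix $F,V,x_0,\Delta$, and suppose $\dim V<\theta^\ell$ for an integer $\ell\ge0$. If $u$ is uniform on $[0,1)^n$, the output of SEARCH is good with probability at least $1-3\ell/h$.

*Proof.* We use induction on $\ell$. If $\dim V=0$, and in particular if $\ell=0$, the output is good. Suppose $\dim V>0$.

The vectors $a$ and $v$ are independent and uniform on $\{0,\dots,B-1\}^n$ and $[0,1)^n$, respectively. Consider an *imaginary run* of $M$ complete major cycles in which every trial uses its own random $w$. Choose $(m,t)$ independently of this run.

In the actual run, $v$ is independent of $a$, of $(m,t)$, and of everything done before the last trial. We may therefore couple the two runs by taking $v$ to be the vector $w$ in the seed of trial $t$ of cycle $m$. The actual run is then an initial part of the imaginary one.

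Call a cycle *late* if its initial base point satisfies $F(x)\le F(x_0)-\Delta$. If cycle $m$ is late, the output is good. If trial $t$ of cycle $m$ takes place and is quiet, the output is again good, by (5). Hence a failure requires one of four events in the imaginary run.

(i) *Cycle $m$ is not late and ends in an advance.* By Lemma 2(a), every cycle that begins after $B(K+\Delta)$ advances is late. So at most $B(K+\Delta)$ of the $M$ cycles are of this kind, and the probability is at most $1/h$.

(ii) *Cycle $m$ overflows.* Its seeds are independent of $a$. By Lemma 3, the probability is at most $1/h$.

(iii) *Trial $t$ of cycle $m$ is an enlargement.* A cycle contains at most $r\le K$ enlargements. The probability is at most $K/T=1/h$.

(iv) *Trial $t$ of cycle $m$ is a miss.* Condition on $a$, on $(m,t)$, and on all preceding trials. This fixes $G$, $W$ and $x$, while $w$ remains uniform. Since $\dim W<\theta^{\ell-1}$, the induction hypothesis bounds the probability by $3(\ell-1)/h$.

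The sum of these bounds is $3\ell/h$. □

We can now prove the main result.

**Theorem 1.** Assume (1) and either (I) or (II). Let $f:X\to\mathbb R$ be arbitrary, let $R\ge f(x_0)-\min_Xf$, and let $\xi$ be uniform on $[0,\sigma)^n$. For every $p\in(0,1)$ there is a randomized algorithm which always stops within

$$(1+R/\sigma)\,(K/p)^{O(\log n)}$$

operations and returns a point satisfying (2) with probability at least $1-p$. The probability is over $\xi$ and the algorithm's own draws. If $X\subseteq\{0,1\}^n$, the exponent is $O(\log n/\log\log n)$.

*Proof.* Put $\Delta=\lfloor R/\sigma\rfloor+1$ and call

$$\mathrm{SEARCH}(f/\sigma,\ \xi/\sigma,\ \operatorname{aff}X,\ x_0,\ \Delta).$$

By Lemma 4, the output is good with probability at least $1-3L/h\ge1-p$. No point of $X$ lowers $f/\sigma$ by as much as $\Delta$, so a good output satisfies (2).

A call with last argument $\Delta$ makes at most

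$$MT=4K^9h^4(K+\Delta)\le 8K^{10}h^4\Delta$$

trials of its own. All inner calls have last argument 1, and only $L$ levels of the recursion make trials. The total number of trials is therefore at most $2\Delta(8K^{10}h^4)^L$.

Every function passed to SEARCH is a multiple of $f$ plus a known linear form. Thus each trial, apart from the trials within its inner call, takes a number of operations polynomial in $K$. Finally, $L\le n$ gives $h\le4K/p$, and $L\le1+\log n/\log\theta$. The two values of $\theta$ give the two exponents. □

### 2.5 Quadratic programming.

Consider the program

$$\begin{aligned}\text{minimize}\quad & Q(x,z)=(c+\xi)^Tx+\tfrac12x^TDx+x^TCz+g^Tz+\tfrac12z^THz\\ \text{subject to}\quad & x\in P,\quad z\in Z,\end{aligned} \tag{8}$$

where $P$ and $Z$ are nonempty polytopes and $D$ and $H$ are symmetric. We assume that $H$ is positive semi-definite and that

$$d^TDd\le0\quad\text{for every edge direction } d \text{ of } P. \tag{9}$$

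Condition (9) is edge-concavity in the sense of Tardella [20]. The variables $z$ may be absent. When they are present, $Z$ may be arbitrarily degenerate and their costs are not perturbed.

**Theorem 2.** In (8), let $H$ be positive semi-definite and let (9) hold. Suppose the vertices of $P$, with adjacent vertices as neighbors, satisfy (1) and either (I) or (II). Let a vertex of $P$ be given, let $R$ bound the variation of the unperturbed objective on $P\times Z$, and let $\xi$ be uniform on $[0,\sigma)^n$. Then with probability at least $1-p$, an exact local minimum of (8) is found using

$$(1+R/\sigma)\,(K/p)^{O(\log n)}$$

operations and solutions of convex quadratic programs over $Z$. If the vertices of $P$ lie in $\{0,1\}^n$, the exponent is $O(\log n/\log\log n)$.

*Proof.* For a vertex $x$ of $P$, put

$$f(x)=\min_{z\in Z}Q(x,z)-\xi^Tx .$$

This function does not depend on $\xi$, and its variation is at most $R$. Each evaluation is a convex quadratic program. Apply Theorem 1, and suppose it returns a vertex $\bar x$ satisfying (2). Let $\bar z$ minimize $Q(\bar x,\cdot)$ on $Z$.

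With probability one, $f_\xi$ takes distinct values at distinct vertices. For each adjacent vertex $\bar x+d$, condition (9) then gives

$$\nabla_xQ(\bar x,\bar z)^Td=Q(\bar x+d,\bar z)-Q(\bar x,\bar z)-\tfrac12d^TDd\ \ge\ f_\xi(\bar x+d)-f_\xi(\bar x)>0 .$$

These finitely many vectors $d$ generate the cone of feasible directions at $\bar x$. Hence there is a $\kappa>0$ such that

$$\nabla_xQ(\bar x,\bar z)^T(x-\bar x)\ge\kappa\|x-\bar x\|\qquad(x\in P).$$

By continuity of the gradient, every feasible $(x,z)$ sufficiently near $(\bar x,\bar z)$ satisfies

$$Q(x,z)\ge Q(\bar x,z)+\tfrac{\kappa}{2}\|x-\bar x\|\ge Q(\bar x,\bar z).$$

Thus $(\bar x,\bar z)$ is a local minimum. □

The convex programs do not involve $\xi$. For rational data they can be solved in polynomial time [15].

**Corollary.** Let $c$ and the symmetric matrix $D$ have entries in $[-1,1]$, with $D_{ii}\le0$ for all $i$. Let $0<\sigma\le1$, and let $\xi$ be uniform on $[0,\sigma)^n$. With probability 0.99, an exact local minimum of $(c+\xi)^Tx+\frac12x^TDx$ on $[0,1]^n$ is found in $\sigma^{-1}n^{O(\log n/\log\log n)}$ operations.

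*Proof.* The edge directions are coordinate vectors, so (9) holds. Use case (I) with $K=\max(n,2)$ and $R=O(n^2)$. □

### 2.6 On the scope of the method.

**Examples.** Theorem 1 also applies outside quadratic programming. In the following examples $p$ is fixed and $\sigma\le1$.

1. Let $X$ be the set of incidence vectors of the cuts of any graph on $\nu$ vertices. A move changes the sides of at most $q$ vertices, where $q$ is fixed. If edge weights in $[-1,1]$ are perturbed as above, a locally maximum cut is found in $\sigma^{-1}\nu^{O(\log\nu/\log\log\nu)}$ operations. This includes $q=3$, the neighborhood of the lower bound in [16]. The same bound holds for $q$-opt traveling salesman tours.

2. Take any finite exact potential game with $n$ strategies in total and a potential of variation at most $R$ that can be evaluated. Add an independent cost, uniform on $[0,\sigma)$, to each strategy of each player. Encode profiles as 0-1 vectors, with unilateral changes as moves. An exact pure equilibrium is then found in $(1+R/\sigma)\,n^{O(\log n/\log\log n)}$ operations.

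**Remarks.** The method need not be told $c$ and $\xi$ separately. Divide $\mathbb R^n$ into cubes of side $\sigma'=p\sigma/(2n)$, condition on the cube containing $c+\xi$, and regard its lower corner as the unperturbed cost vector. With probability at least $1-p$, this cube lies within the support of $c+\xi$. The conditional distribution is then uniform, and Theorem 1 applies with $\sigma'$ in place of $\sigma$ and $R+K\sigma$ in place of $R$. The total failure probability is at most $2p$.

Gaussian noise of standard deviation $\sigma$ is handled in the same way. Put $\rho=\sqrt{2\ln(2n/p)}$ and $\sigma'=\sigma/(n(\rho+1))$. With probability at least $1-p$ we have $\|\xi\|_\infty\le\rho\sigma$. On any cube meeting this event, the logarithm of the density varies by at most 1, so the conditional density is at most $e$ times the uniform one. Replacing $R$ by $R+K(\rho+1)\sigma$ gives a bound of the same form, with failure probability at most $4p$.

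The result has definite limits. The method moves between neighbors, but it returns to stored points and may increase the objective, so it is not a pivot selection rule for Keller's algorithm. It succeeds with probability $1-p$, and we claim no quasi-polynomial bound on the expected time to success. Finally, we have not treated arbitrary Hessians or arbitrary polytopes $P$. After an in-pivot, or along a very short edge, a substantially negative multiplier may produce only a tiny decrease in the objective. The counting in Lemma 3 does not cover such steps.
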